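# Proxy Variable Estimation without Invertibility: A Direct Proof of the Validity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the proof of the main theorem of Doraszelski and Li (2025a). The theorem determines when the proxy variable moment condition holds at the true production function even though productivity cannot be recovered from observables. We show that the moment condition and the condition that characterizes it are the same equation, side by side. The proof takes one display and needs neither intermediate results nor separate arguments for necessity and sufficiency. We also find the best constant in the accompanying bound on violations of the condition and shorten the proof of Neyman orthogonality.

## 1 Introduction

Measures of productivity and of market power commonly start from an estimated production function (De Loecker and Warzynski 2012). Estimation is difficult because firms choose their inputs knowing their productivity, which the econometrician does not see (Marschak and Andrews 1944). The leading remedy is the two-step procedure of Olley and Pakes (1996), Levinsohn and Petrin (2003), and Ackerberg, Caves and Frazer (2015), or OP/LP/ACF for short. Its first step predicts output from observables. Its second step uses this prediction to control for lagged productivity in a moment condition.

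The traditional justification for the procedure is invertibility, meaning that productivity is a function of the observables. Unobserved differences in demand undermine this assumption (Foster, Haltiwanger and Syverson 2008). Doraszelski and Li (2025a), henceforth DL, ask what survives without it. Their main theorem gives a necessary and sufficient condition for the second-step moment condition to hold at the true production function, paired with a law of motion that may differ from the true one.

This paper makes three contributions. First and foremost, we give a simpler proof of DL's theorem under the same assumptions. The only earlier proof we know of is DL's own. It draws on two preliminary equations, an infeasible moment condition and a decomposition of the first-step prediction, and then argues each direction in turn. We instead insert the model into the moment condition. The production function cancels, the shocks average out, and DL's condition is what remains. The original proof is already short and elementary, so the gain is modest. It lies in removing the intermediate stage and treating both directions at once, and it involves no new tool.

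Second, we halve DL's bound on the extent to which their condition can be violated. We show that the new constant is the best possible, however flexibly the law of motion is specified.

Third, we shorten the proof that DL's modified moment condition is Neyman orthogonal, reducing it to one formula and one passage to the limit.

We proceed as follows. Section 2 lays out the model. Section 3 proves the main theorem and states the sharp bound. Section 4 treats orthogonality, and Section 5 concludes. The Appendix proves the two secondary results and plays no role in the main theorem.

## 2 Setup and two-step procedure

We adopt DL's model and notation. The log output of firm $i$ in period $t$ is

$$q_{it}=f^0(k_{it},v_{it})+\omega_{it}+\varepsilon_{it}, \tag{1}$$

where $f^0$ is the true production function, $k_{it}$ is capital, and $v_{it}$ is a variable input. Neither productivity $\omega_{it}$ nor the disturbance $\varepsilon_{it}$ is observed. Productivity evolves according to

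$$\omega_{it}=g^0(\omega_{it-1})+\xi_{it}, \tag{2}$$

where $g^0(\omega_{it-1})=\mathrm E[\omega_{it}\mid\omega_{it-1}]$ is the true law of motion and $\xi_{it}$ is the innovation.

**Invertibility.** The observables $x_{it}=(k_{it},v_{it},\ldots)$ contain the inputs and are otherwise arbitrary. Invertibility is the requirement that $\mathrm E[\omega_{it}\mid x_{it}]=\omega_{it}$. We do not impose it.

**OP/LP/ACF procedure.** Step 1 estimates $\mathrm E[q_{it}\mid x_{it}]$ under the assumption that, in every period,

$$\mathrm E[\varepsilon_{it}\mid x_{it}]=0. \tag{3}$$

Step 2 takes instruments $z_{it}=(k_{it},k_{it-1},v_{it-1},\ldots)$ that are assumed to satisfy

$$\mathrm E[\xi_{it}+\varepsilon_{it}\mid z_{it}]=0, \tag{4}$$

and seeks a production function $f$ and a law of motion $g$ such that

$$\mathrm E\Big[q_{it}-f(k_{it},v_{it})-g\big(\mathrm E[q_{it-1}\mid x_{it-1}]-f(k_{it-1},v_{it-1})\big)\Bigm| z_{it}\Big]=0. \tag{5}$$

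Like DL, we maintain assumptions (3) and (4) and read equalities between random variables as holding almost surely. We also spell out what is implicit in writing these conditional expectations. All functions are Borel, the variables $q_{it}$, $\omega_{it}$, and $\varepsilon_{it}$ are integrable, and we consider only candidates $f$ and $g$ for which the moment in question exists.

## 3 Failure of invertibility and validity of the moment condition

Under invertibility, the argument of $g$ in moment condition (5) equals lagged productivity when $f=f^0$. Without invertibility it is only a prediction of lagged productivity, and the moment condition may fail at $(f^0,g^0)$. It may nevertheless hold at $f^0$ for another law of motion. The main theorem says exactly when it does.

**Theorem 1** (DL, Theorem 1). *A law of motion $\tilde g$ satisfies moment condition (5) together with the true production function $f^0$ if and only if*

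$$\mathrm E\big[g^0(\omega_{it-1})\bigm| z_{it}\big]=\mathrm E\big[\tilde g\big(\mathrm E[\omega_{it-1}\mid x_{it-1}]\big)\bigm| z_{it}\big]. \tag{6}$$

*Proof.* Insert (1) and (2) into (5) at $(f^0,\tilde g)$. Since $x_{it-1}$ contains $k_{it-1}$ and $v_{it-1}$, the production function cancels in both periods, and (5) reads

$$\mathrm E\big[g^0(\omega_{it-1})+\xi_{it}+\varepsilon_{it}\bigm| z_{it}\big]=\mathrm E\big[\tilde g\big(\mathrm E[\omega_{it-1}+\varepsilon_{it-1}\mid x_{it-1}]\big)\bigm| z_{it}\big]. \tag{7}$$

The left-hand sides of (6) and (7) are equal by (4), and the right-hand sides are equal by (3). ∎

The equivalence holds for each $\tilde g$ separately. Hence (5) holds at $f^0$ for some law of motion in a given class if and only if (6) does. The proof requires no smoothness of $g^0$ or $\tilde g$ and no inclusion between $x_{it-1}$ and $z_{it}$. Both conditions are well defined in the same circumstances, namely when $\tilde g(\mathrm E[\omega_{it-1}\mid x_{it-1}])$ is integrable.

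The proof invokes each maintained assumption once. Two examples show that no proof can dispense with either. In both, $s$ equals $\pm1$ with equal probability, $v_{it-1}=s$, and all other components of $x_{it-1}$, $x_{it}$, and $z_{it}$ are constant. We use the fact that (7) restates (5) whether or not the assumptions hold.

**Example 1** (assumption in step 1 fails). Let $\omega_{it-1}=s$, $\varepsilon_{it-1}=-s$, $g^0(\omega)=\omega/2$, and $\xi_{it}=\varepsilon_{it}=0$. Assumption (4) holds, and so does condition (6) with $\tilde g=g^0$. But (7) reads $s/2=\tilde g(0)$, which no $\tilde g$ satisfies. ∎

**Example 2** (assumption in step 2 fails). Let $\omega_{it-1}=\omega_{it}=\varepsilon_{it-1}=0$ and $\varepsilon_{it}=s$. Assumption (3) holds in both periods, and so does condition (6) with $\tilde g=g^0=0$. But (7) reads $s=\tilde g(0)$, which no $\tilde g$ satisfies. ∎

We next ask how far condition (6) can be from holding. DL recommend including all instruments among the lagged observables, written $x_{it-1}\supseteq z_{it}$. Under this inclusion, the law of iterated expectations gives

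$$\mathrm E[b(x_{it-1})\,r\mid z_{it}]=\mathrm E\big[b(x_{it-1})\,\mathrm E[r\mid x_{it-1}]\bigm| z_{it}\big]=0 \tag{8}$$

whenever $r$ and $b(x_{it-1})r$ are integrable and $\mathrm E[r\mid x_{it-1}]=0$.

One such $r$ is the prediction error $\zeta_{it-1}=\omega_{it-1}-\mathrm E[\omega_{it-1}\mid x_{it-1}]$. Terms that are linear in this error, with coefficients depending on $x_{it-1}$, therefore drop out of the moment condition. This is the content of DL's Theorem 2 and of its proof. The next result, which sharpens DL's Theorem 3, bounds what is left.

**Theorem 2.** *Suppose that $x_{it-1}\supseteq z_{it}$ and that $g^0$ is twice continuously differentiable, and put $\tau=\sup|g^{0\prime\prime}|$. For any class $\mathcal G$ containing $g^0$,*

$$\inf_{\tilde g\in\mathcal G}\ \mathrm E\,\Big|\,\mathrm E\big[g^0(\omega_{it-1})\bigm| z_{it}\big]-\mathrm E\big[\tilde g\big(\mathrm E[\omega_{it-1}\mid x_{it-1}]\big)\bigm| z_{it}\big]\Big|\ \le\ \tfrac12\,\tau\,\mathrm{Var}(\zeta_{it-1}),$$

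*with the convention $0\cdot\infty=0$. The constant $\tfrac12$ cannot be lowered, even if $\mathcal G$ is unrestricted.*

Appendix A contains the proof. DL state the bound with constant $1$, and the improvement comes simply from keeping the factor $\tfrac12$ in Taylor's formula. The last assertion shows that, in the worst case, a flexible law of motion does no better than the true one.

**Summary.** Condition (6) is the moment condition itself after the shocks have been averaged out. The inclusion $x_{it-1}\supseteq z_{it}$ plays no part in this equivalence. Its role is to make a violation of the condition second order in the prediction error.

**Related literature.** Doraszelski and Jaumandreu (2021) study the bias that a prediction error in step 1 causes in step 2, and DL build on their analysis. The two facts that end our proof also underlie DL's proof, where they enter through DL's equations (4) and (6). Those equations are stated in terms of planned output and the prediction error, neither of which our proof of Theorem 1 introduces.

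Canceling the production function is a routine step in this literature. Doraszelski and Li (2025b), for example, begin with it when proving identification under a different moment condition. Theorem 1 concerns validity and makes no claim about identification.

Replacing a latent regressor by its conditional mean is known in statistics as regression calibration (Carroll et al. 2006). The upper bound in Theorem 2 is a conditional form of a known bound on the gap in Jensen's inequality. Liao and Berg (2017) state that bound, note that it is implied in Becker (2012), and apply a refinement of it to conditional distributions.

## 4 Orthogonality of the modified moment condition

In practice $e^0(x_{it-1})=\mathrm E[q_{it-1}\mid x_{it-1}]$ must be replaced by an estimate $e(x_{it-1})$. To protect step 2 against the resulting error, DL propose the moment condition $M(e)=0$, where

$$\begin{aligned}M(e)=\mathrm E\Big[&\,q_{it}-f(k_{it},v_{it})-g\big(e(x_{it-1})-f(k_{it-1},v_{it-1})\big)\\ &-g'\big(e(x_{it-1})-f(k_{it-1},v_{it-1})\big)\big(q_{it-1}-e(x_{it-1})\big)\Bigm| z_{it}\Big].\end{aligned}$$

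They show that this moment is orthogonal in the sense of Neyman (1959), the property on which debiased machine learning rests (Chernozhukov et al. 2018).

**Theorem 3** (DL, Theorem 4). *Suppose that $x_{it-1}\supseteq z_{it}$ and that $g'$ is bounded and continuous. For every integrable function $\delta$ of $x_{it-1}$,*

$$\frac{\partial}{\partial\lambda}M(e^0+\lambda\delta)\Big|_{\lambda=0}=0.$$

*The difference quotients converge in $L_1$, and almost surely along every sequence $\lambda_n\to0$.*

Appendix B contains the proof. DL split the difference quotient into two parts and show by separate limiting arguments that the parts cancel. We keep them together as a single Taylor remainder. Reading orthogonality off a remainder is a standard device in the analysis of one-step estimators (Kennedy 2022). Argañaraz (2025) constructs orthogonal moments for the proxy variable approach without restricting the conditioning variables.

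## 5 Concluding remarks

DL's necessary and sufficient condition follows from one substitution. At the true production function, the assumption of step 2 simplifies one side of the moment condition and the assumption of step 1 simplifies the other. Neither assumption can be dropped.

The bound on violations and the orthogonality of the modified moment condition each take one more idea. Once the instruments are among the lagged observables, the linear error term has conditional mean zero and only a Taylor remainder is left to control.

# Appendix

## A Failure of invertibility and validity of the moment condition

**Omitted proofs.**

*Proof of Theorem 2.* Write $\omega,\zeta,x,z$ for $\omega_{it-1},\zeta_{it-1},x_{it-1},z_{it}$, and let $w=\mathrm E[\omega\mid x]$.

*Upper bound.* We may assume that $\tau\,\mathrm{Var}(\zeta)$ is finite. By Taylor's formula,

$$g^0(\omega)=g^0(w)+g^{0\prime}(w)\,\zeta+R,\qquad |R|\le\tfrac12\tau\zeta^2,$$

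so $R$ is integrable. Each event $\{|w|\le n\}$ is determined by $x$, and on it $g^0(w)$ and $g^{0\prime}(w)$ are bounded. On this event we can therefore condition on $x$ term by term, and the linear term vanishes because $\mathrm E[\zeta\mid x]=0$. Since $n$ is arbitrary,

$$\mathrm E[g^0(\omega)\mid x]-g^0(w)=\mathrm E[R\mid x].$$

In particular $g^0(w)$ is integrable. Conditioning on $z$ shows that, for $\tilde g=g^0$, the two sides of (6) differ by $\mathrm E[R\mid z]$. The $L_1$ norm of this difference is at most $\mathrm E|R|\le\frac12\tau\,\mathrm{Var}(\zeta)$.

*Sharpness.* Let $x$ and $z$ reveal only the random sign $s$, as in Examples 1 and 2. Let $B$ be independent of $s$ and Bernoulli with mean $p\in(0,\frac12)$. Set $\omega=s(B-p)$, and set the innovation and the disturbances to zero. Then $w=0$ and $\mathrm{Var}(\zeta)=p(1-p)$. If $g^0$ is odd, then

$$\mathrm E[g^0(\omega)\mid z]=sc,\qquad c=p\,g^0(1-p)-(1-p)\,g^0(p).$$

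For every $\tilde g$, the $L_1$ distance between the two sides of (6) is thus

$$\tfrac12\,|c-\tilde g(0)|+\tfrac12\,|c+\tilde g(0)|\ \ge\ |c|.$$

Now define $g^0$ by $g^0(0)=g^{0\prime}(0)=0$ and $g^{0\prime\prime}(a)=\tanh(na)$. This function is smooth and odd, with $\tau=1$. As $n\to\infty$, we have $g^0(a)\to a^2/2$ for each $a>0$, so

$$\frac{c}{\tau\,\mathrm{Var}(\zeta)}\ \longrightarrow\ \frac{p(1-p)^2-(1-p)p^2}{2p(1-p)}=\frac12-p.$$

Since $p$ can be arbitrarily small, no constant below $\frac12$ is valid. ∎

## B Orthogonality of the modified moment condition

**Omitted proofs.**

*Proof of Theorem 3.* Write $\delta=\delta(x_{it-1})$, $u=e^0(x_{it-1})-f(k_{it-1},v_{it-1})$, and $r=q_{it-1}-e^0(x_{it-1})$. Because $g'$ is bounded and $\delta$ and $r$ are integrable, the existence of $M(e^0)$ implies that of $M(e^0+\lambda\delta)$ for every $\lambda$. By (8), the term $g'(u+\lambda\delta)\,r$ contributes nothing to this moment. Hence, for $\lambda\ne0$,

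$$\frac{M(e^0+\lambda\delta)-M(e^0)}{\lambda}=\mathrm E\left[g'(u+\lambda\delta)\,\delta-\frac{g(u+\lambda\delta)-g(u)}{\lambda}\,\middle|\,z_{it}\right].$$

The integrand is bounded in absolute value by $2|\delta|\sup|g'|$ and tends to $g'(u)\delta-g'(u)\delta=0$ as $\lambda\to0$. The dominated convergence theorem gives convergence in $L_1$, and its conditional version gives almost sure convergence along sequences. ∎
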